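# THE PRICE OF EXACT ACTIVE SET IDENTIFICATION IN ℓ₁ OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a first-order method for minimizing $f(x)+\mu\|x\|_1$ over $\mathbb R^n$ can reach the exact zero pattern of its limit points in finitely many steps, without strict complementarity, second-order conditions or error bounds. We assume only that $f$ has a Lipschitz gradient and that the initial level set is bounded, with known constants. For convex $f$, we give a method that does so and keeps the dimension-free rate $O(k^{-2})$, where $k$ counts oracle calls. For nonconvex $f$, identification is still possible, but the optimal order of the stationarity residual is then $k^{-1/s}$, where $s$, $1\le s<n$, is the size of the support. For the nuclear norm of $p\times q$ matrices, $p\le q$, convexity does not prevent such a loss. The optimal order of the objective error for a method that identifies the rank $r$, $1\le r<p$, is $k^{-4/(r(p-r))}$, up to a logarithmic factor. The lower bounds hold for randomized methods with exact oracles, at infinitely many $k$, on problems with a unique stationary point.

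## 1. Introduction

This paper is concerned with the problem

$$\min_{x\in\mathbb R^n}\ \phi(x):=f(x)+\mu\|x\|_1, \tag{1.1}$$

where $\mu>0$ and $f$ has a Lipschitz gradient. We also treat its matrix counterpart

$$\min_{X\in\mathbb R^{p\times q}}\ \phi(X):=f(X)+\mu\|X\|_*,\qquad p\le q, \tag{1.2}$$

where $\|X\|_*$ is the $\ell_1$ norm of the singular values. These regularizers are used to create zeros, so one wants the iterates to have the right zeros after finitely many steps. This property is called finite identification.

Under strict complementarity, finite identification is well understood. It was established for projection methods by Burke and Moré [6], for partly smooth functions by Hare and Lewis [14], and for forward-backward methods by Liang et al. [16]. Nutini et al. [18] bounded the number of iterations it takes. Without strict complementarity, proximal methods are only guaranteed to find an enlarged support or rank [10].

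Facchinei et al. [11] showed that an error bound can replace strict complementarity, through an identification function that dominates the distance to the solution; see also [19]. Cheng and Dai [7] developed this idea for (1.1) with a possibly nonconvex $f$. Their global convergence theorem assumes only a continuous gradient and a bounded level set. Their identification theorem also requires an isolated stationary point and the strong second-order sufficient condition. More recently, Xia and Tao [20] obtained identification by thresholding under a Kurdyka–Łojasiewicz exponent, and Díaz et al. [9] studied degenerate primal-dual problems. Conditions of error bound type can fail even for smooth convex functions [3].

We determine what happens when all such conditions are removed. Let $k$ count evaluations of $f$ and its gradient. Suppose that a Lipschitz constant of the gradient and a radius of the initial level set are known. We prove the following.

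(a) For (1.1) with convex $f$, an accelerated gradient method with a test on objective values always identifies the active set. Its objective error is $O(k^{-2})$, with a dimension-free constant (Theorem 3.1).

(b) For (1.1) with nonconvex $f$, some method always identifies the active set. Its stationarity residual is $O(k^{-1/s})$, where $s\ge1$ is the size of the identified support (Theorem 3.2). For $s<n$, this order cannot be improved, even if the stationary point is unique (Theorem 4.1). Without identification, the proximal gradient method attains $O(k^{-1/2})$ in every dimension.

(c) For (1.2) with convex $f$, some method always identifies the rank $r$. For $1\le r<p$, its objective error is $O((\log k/k)^{4/(r(p-r))})$ (Theorem 3.3), and the exponent cannot be improved (Theorem 4.2). In particular, when $p\ge4$, no method guarantees both rank identification and the rate $O(k^{-2})$.

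(d) In the settings of (b) and (c), merely deciding whether a component vanishes, or whether the rank is $r$, takes a number of calls that is a dimension-dependent power of the inverse margin (Corollary 4.1).

Thus regularity assumptions such as that of [7] can be dropped for convex $\ell_1$ problems. In the other two settings, no method with a dimension-free polynomial rate can do without them. The methods in (b) and (c) use exhaustive search, and their role is to show that the lower bounds are sharp.

Several ingredients have earlier sources. The deletion procedure in (a) resembles the filter of Chinneck and Dravnieks [8]. Keeping the first hypothesis not yet refuted is Gold's identification by enumeration [12]. The search in (b) is a quantitative form of the basis theorems of computability theory [4, 15]. The lower bounds use nested one-dimensional convex functions [5, 17] and the smoothing of maxima of affine functions [13]. The difficulty specific to our setting is that the solution must be unique, while exact gradients must not disclose its position, at infinitely many scales of one function.

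Section 2 describes the model and the algorithms, and Section 3 analyzes them. The lower bounds are proved in Section 4. Section 5 contains concluding remarks.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $g=\nabla f$, $\phi^*=\min\phi$ and $[n]=\{1,\dots,n\}$. The vectors supported in $T\subset[n]$ form the subspace $\mathbb R^T$. The sign function acts componentwise, with $\operatorname{sgn}0=0$.

## 2. Motivation and properties

We work under the following assumption, for both (1.1) and (1.2).

**Assumption 2.1.** *The gradient of $f$ is $L$-Lipschitz, and $\phi(x)\le\phi(0)$ implies $\|x\|\le R$.*

A *first-order method* is given the dimensions and the positive numbers $\mu,L,R$. Each call to the oracle returns the exact values of $f$ and $g$ at a chosen point. After the $k$-th call, the method reports a point $x^k$. The query points and the reported points are Borel functions of the answers received so far and of a random seed. Computation between calls is unrestricted. In the algorithms below, $x^k$ is the most recently reported point, and is $0$ before the first report.

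**Definition 2.1.** A sequence $\{x^k\}$ *identifies the active set* of (1.1) if it is bounded, all its accumulation points are stationary, and there is $k_0$ such that

$$\operatorname{sgn}x^k=\operatorname{sgn}\bar x\quad\text{for all }k\ge k_0\text{ and all accumulation points }\bar x.$$

*Identification of the rank* in (1.2) is defined in the same way, with $\operatorname{rank}$ in place of $\operatorname{sgn}$.

As in [7], we measure stationarity in (1.1) by

$$\psi(x)=S\big(x-g(x)/L,\ \mu/L\big)-x,\qquad S(y,\tau)_i=\operatorname{sgn}(y_i)\max\{|y_i|-\tau,0\}.$$

The map $\psi$ is 3-Lipschitz, and its zeros are the stationary points.

An identification function compares $|x_i|$ with an estimate of the distance to a solution. Assumption 2.1 provides no such estimate. For convex $f$, however, it provides an estimate of the objective error, so we test objective values instead.

Let $f$ be convex and put $v(T)=\min_{x\in\mathbb R^T}\phi(x)$. Call $T$ *optimal* if $v(T)=\phi^*$, and define

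$$\Delta=\min\{v(T)-\phi^*:\ T\text{ is not optimal}\},$$

with $\Delta=\infty$ if every set is optimal. There are finitely many sets, so $\Delta>0$.

For $N\ge2$, let $y_T^N$ be the result of $N-1$ steps of FISTA on $\mathbb R^T$, started at $0$ with steplength $1/L$. Computing $y_T^N$ and its objective value takes $N$ calls. Minimizers over $\mathbb R^T$ have norm at most $R$, so [1, Theorem 4.4] gives

$$v(T)\le\phi(y_T^N)\le v(T)+\varepsilon_N,\qquad \varepsilon_N:=2LR^2/N^2. \tag{2.1}$$

We say that $T$ *passes at level $N$* if $\phi(y_T^N)\le\phi(y_{[n]}^N)+\varepsilon_N$.

**Lemma 2.1.** *Suppose that Assumption 2.1 holds and $f$ is convex.*

*(i) An optimal set passes at every level. If $T$ passes at level $N$, then $\phi(y_T^N)\le\phi^*+2\varepsilon_N$.*

*(ii) If $T$ is an optimal set that is minimal under inclusion, then $\operatorname{sgn}x$ is constant on $\{x\in\mathbb R^T:\phi(x)<\phi^*+\Delta\}$.*

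*Proof.* Part (i) follows from (2.1), applied to $T$ and to $[n]$. The set in (ii) is convex. It contains no point with $x_i=0$ for some $i\in T$, since $v(T\setminus\{i\})\ge\phi^*+\Delta$. Hence no component changes sign on it. □

The first algorithm searches for a support at low accuracy and then checks it at high accuracy. This keeps the dimension out of the convergence rate.

**Algorithm 2.1** (Convex $\ell_1$ problems).

**Step 0.** Set $N:=2$.

**Step 1.** Set $T:=[n]$ and $M:=\lfloor N/(n+1)\rfloor$. If $M\ge2$, then for $i=1,\dots,n$ in turn, delete $i$ from $T$ if $T\setminus\{i\}$ passes at level $M$.

**Step 2.** Report $y_T^N$ if $T$ passes at level $N$, and $y_{[n]}^N$ otherwise.

**Step 3.** Set $N:=2N$ and go to Step 1.

Without convexity we test the residual on grids. For $|T|=s\ge1$, repeated bisection divides $[-R,R]^T\subset\mathbb R^T$ into $2^{js}$ closed cubes of depth $j$. We fix an order on the children of each cube and order the cubes of equal depth lexicographically. A cube of depth $j$ *survives* if its parent, if any, survives and its center $x$ satisfies

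$$\|\psi(x)\|\le3\sqrt s\,R\,2^{-j}. \tag{2.2}$$

**Algorithm 2.2** (Nonconvex $\ell_1$ problems).

**Step 0.** If $\psi(0)=0$, report $0$ forever. Otherwise list the nonempty subsets of $[n]$ by increasing size, let $T$ be the first, and set $j:=0$.

**Step 1.** Find the surviving cubes of depth $j$.

**Step 2.** If there are none, replace $T$ by the next set and put $j:=0$. Otherwise report the center of the first survivor and put $j:=j+1$. Go to Step 1.

For (1.2), let $\Gamma_r$ be the set of orthogonal projectors of rank $r$ on $\mathbb R^p$. It is a compact smooth manifold of dimension $r(p-r)$, so it has $h$-nets of size $O(h^{-r(p-r)})$. For $P,Q\in\Gamma_r$,

$$\operatorname{tr}((I-P)Q)=\tfrac12\|P-Q\|^2. \tag{2.3}$$

We solve convex subproblems by the method of centers of gravity [17]. On a compact convex set of dimension $D$, it minimizes a convex function with oscillation at most $C$ to accuracy $\varepsilon$ in $O(D\log(2+C/\varepsilon))$ calls. The constant $C_*$ below is given by Lemma 3.1.

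**Algorithm 2.3** (Convex nuclear norm problems).

**Step 0.** Set $r:=0$ and $h:=1/2$.

**Step 1.** Find $\tilde X$ with $\|\tilde X\|\le R$ and $\phi(\tilde X)\le\phi^*+h^8$. Take a polar decomposition $-g(\tilde X)=BW$, with $B\succeq0$ and $WW^\top=I_p$.

**Step 2.** For each $P$ in a smallest $h$-net of $\Gamma_r$, minimize $\phi(AW)$ to accuracy $h^4$ over

$$\mathcal C_P=\{A\succeq0:\ \|A\|\le R,\ \operatorname{tr}((I-P)A)\le Rh^2\}.$$

In each resulting matrix $AW$, set all but the $r$ largest singular values to zero. Let $X$ be the truncated matrix with the smallest objective value.

**Step 3.** If $\phi(X)\le\phi(\tilde X)+C_*h^4$, report $X$ and halve $h$. Otherwise increase $r$ by one. Go to Step 1.

## 3. Convergence analysis

The first theorem shows that identification costs only a constant factor in the rate for convex $\ell_1$ problems. The minimizer need not be unique.

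**Theorem 3.1.** *Suppose that Assumption 2.1 holds for (1.1) and $f$ is convex. Then Algorithm 2.1 satisfies*

$$\phi(x^k)-\phi^*\le576\,LR^2/k^2\qquad(k\ge6).$$

*It identifies the active set, and one can take $k_0=24(n+1)\big(1+R\sqrt{L/\Delta}\big)$.*

*Proof.* The cycle with parameter $N$ uses at most $(n+1)M+2N\le3N$ calls. If $x^k$ was reported in this cycle, the next cycle is unfinished, and so $k<12N$. By Lemma 2.1(i),

$$\phi(x^k)-\phi^*\le2\varepsilon_N\le576\,LR^2/k^2.$$

A convex function with a nonempty bounded level set is coercive. Hence $\{x^k\}$ is bounded and its accumulation points are minimizers.

If $k\ge k_0$, then $N>(n+1)(2+2R\sqrt{L/\Delta})$, so $M\ge2$ and $2\varepsilon_M<\Delta$. By Lemma 2.1(i), exactly the optimal sets pass at level $M$. Step 1 therefore returns the same optimal set $T$ in all these cycles. Supersets of optimal sets are optimal, so $T$ is minimal under inclusion.

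This set passes in Step 2. Thus the points $x^k$, $k\ge k_0$, and their accumulation points all belong to the set in Lemma 2.1(ii), and they have the same signs. □

The next theorem removes convexity.

**Theorem 3.2.** *Suppose that Assumption 2.1 holds for (1.1). Let $s$ be the smallest support size of a stationary point in $[-R,R]^n$. Then Algorithm 2.2 converges to a stationary point with $s$ nonzero components and identifies the active set. If $s\ge1$, there is $k'$, depending on $f$, such that*

$$\|\psi(x^k)\|\le12\sqrt s\,R\,(k-k')^{-1/s}\qquad(k>k').$$

*Proof.* A global minimizer lies in $[-R,R]^n$, so $s$ is well defined. The case $s=0$ is handled in Step 0.

Since $\psi$ is 3-Lipschitz, every cube containing a stationary point survives. Conversely, if there are survivors at all depths, their centers accumulate at a stationary point. The algorithm therefore settles, after some number $k'$ of calls, on the first $T$ for which $[-R,R]^T$ contains a stationary point. We have $|T|=s$.

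Fix a depth $i$. The parent of a survivor is a survivor. Hence the ancestor at depth $i$ of the first survivor at depth $j$ can only move forward in the order as $j$ grows, and it is eventually constant. It follows that the reported points converge. By (2.2), the limit is stationary. By the minimality of $s$, its support is all of $T$, so the signs eventually agree.

If $x^k$ was reported at depth $j$, then $k-k'\le\sum_{i\le j+1}2^{is}\le2^{(j+2)s}$. Substituting this into (2.2) gives the bound. □

We turn to (1.2) with convex $f$. Let $X^*$ be a minimizer and $G^*=g(X^*)$. We add the subgradient inequality for $-G^*\in\mu\,\partial\|X^*\|_*$ to the standard inequality

$$f(X)\ge f(X^*)+\langle G^*,X-X^*\rangle+\|g(X)-G^*\|^2/(2L)$$

and obtain

$$\|g(X)-G^*\|^2\le2L(\phi(X)-\phi^*). \tag{3.1}$$

The spectral norm of $G^*$ is at most $\mu$. Hence $\phi$ is Lipschitz on $\{\|X\|\le R\}$ with constant $2\mu\sqrt p+2LR$.

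**Lemma 3.1.** *Suppose that Assumption 2.1 holds for (1.2) and $f$ is convex. There is a constant $C_*$, depending only on $L,R,\mu,p,q$, with the following property. If some minimizer has rank $r$, then Step 2 of Algorithm 2.3 gives $\phi(X)\le\phi^*+C_*h^4$.*

*Proof.* The case $r=0$ is trivial. Otherwise let $X^*=U\Sigma V^\top$ be the reduced singular value decomposition of this minimizer. Optimality gives $G^*V=-\mu U$ and $G^{*\top}U=-\mu V$.

By (3.1), $g(\tilde X)=G^*+O(h^4)$. Since $B^2=g(\tilde X)g(\tilde X)^\top$, we get

$$(B+\mu I)(B-\mu I)U=O(h^4).$$

As $B\succeq0$, this implies $BU=\mu U+O(h^4)$. Therefore

$$\mu W^\top U=-g(\tilde X)^\top U+O(h^4)=\mu V+O(h^4),$$

and $A^*=U\Sigma U^\top$ satisfies $A^*W=X^*+O(h^4)$.

Choose $P$ in the net with $\|P-UU^\top\|\le h$. By (2.3), $A^*\in\mathcal C_P$. The matrix $Y=AW$ computed for this $P$ thus has $\phi(Y)\le\phi^*+O(h^4)$.

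The singular values of $Y$ are the eigenvalues of $A$. By Ky Fan's principle, the $p-r$ smallest of them sum to at most $\operatorname{tr}((I-P)A)\le Rh^2$. Let $Y'$ be the part of $Y$ removed by truncation. Then $\|Y'\|\le Rh^2$ and $\|Y-Y'\|_*=\|Y\|_*-\|Y'\|_*$. Using $|\langle G^*,Y'\rangle|\le\mu\|Y'\|_*$, we find

$$\begin{aligned}\phi(Y-Y')&\le\phi(Y)-\langle g(Y),Y'\rangle-\mu\|Y'\|_*+\tfrac L2\|Y'\|^2\\&\le\phi(Y)+\|g(Y)-G^*\|\,\|Y'\|+\tfrac L2\|Y'\|^2.\end{aligned}$$

By (3.1), $\|g(Y)-G^*\|=O(h^2)$. The right-hand side is therefore at most $\phi^*+O(h^4)$. □

**Theorem 3.3.** *Suppose that Assumption 2.1 holds for (1.2) and $f$ is convex. Let $r$ be the smallest rank of a minimizer. Then Algorithm 2.3 identifies the rank, which equals $r$. If $1\le r<p$, then*

$$\phi(X^k)-\phi^*=O\big((\log k/k)^{4/(r(p-r))}\big)\qquad(k\to\infty).$$

*Proof.* The reported matrices lie in the ball of radius $R$. For $r'<r$, compactness shows that the minimum of $\phi$ over matrices of rank at most $r'$ in this ball exceeds $\phi^*$. Step 3 thus rejects each such $r'$ after finitely many cycles. By Lemma 3.1, it never rejects $r$.

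All accumulation points are therefore minimizers of rank at most $r$, hence of rank exactly $r$. Since rank is lower semicontinuous, $\operatorname{rank}X^k=r$ for all large $k$.

Put $d=r(p-r)\ge1$. A cycle uses $O(h^{-d}\log(1/h))$ calls. If $k$ is large and $X^k$ was reported with parameter $h$, then $k=O(h^{-d}\log(1/h))$. This gives $h=O((\log k/k)^{1/d})$, and Lemma 3.1 yields the rate. □

## 4. Lower bounds

We now show that the exponents in Theorems 3.2 and 3.3 are optimal. Fix $L,R,\mu>0$, and let $\omega(k)>0$ be any sequence tending to zero, however slowly.

**Theorem 4.1.** *Let $1\le s<n$. For every randomized first-order method, there is a function $f$ satisfying Assumption 2.1 with the following properties. Problem (1.1) has exactly one stationary point, and its support is $\{1,\dots,s\}$. Almost surely, there are infinitely many $k$ such that*

$$x^k_{s+1}\ne0\qquad\text{or}\qquad\|\psi(x^k)\|\ge\omega(k)\,k^{-1/s}.$$

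**Theorem 4.2.** *Let $1\le r<p\le q$. For every randomized first-order method, there is a convex function $f$ satisfying Assumption 2.1 with the following properties. Problem (1.2) has exactly one minimizer, and its rank is $r$. Almost surely, there are infinitely many $k$ such that*

$$\operatorname{rank}X^k\ne r\qquad\text{or}\qquad\phi(X^k)-\phi^*\ge\omega(k)\,k^{-4/(r(p-r))}.$$

In a run that identifies, the first alternative occurs only finitely often, so the second occurs infinitely often.

Both proofs use the Moreau envelope of a finite convex function $H$ on a Euclidean space $\mathcal V$,

$$\widehat H(z)=\min_y\{H(y)+\tfrac12\|y-z\|^2\}.$$

The minimizer $y$ is the *proximal point* of $z$. We recall some standard facts; see, e.g., [2]. The envelope is convex, and its gradient $z-y\in\partial H(y)$ is 1-Lipschitz. If $H$ is $\Lambda$-Lipschitz, then $\|\nabla\widehat H\|\le\Lambda$ and $H-\Lambda^2/2\le\widehat H\le H$. If $H\ge0$, then $\widehat H\ge0$ and the two functions have the same zeros. The definition also gives a comparison rule.

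**(P)** If $H'\le H$, and the two functions agree at the proximal point of $z$ for $H'$, then their envelopes have the same value and gradient at $z$.

Below, $c$ and $C$ denote positive constants that depend only on the dimensions, $s$ or $r$, and $L,R,\mu$.

### 4.1. A convex function whose minimum is approached slowly

Let $\xi_1,\xi_2,\dots$ be independent uniform signs. Put

$$w_m=8^{-m},\qquad a_0=2,\qquad a_{m+1}=a_m+\xi_{m+1}w_m/2,\qquad a=\lim a_m.$$

Then $|a_i-a_m|\le4w_m/7$ for $i\ge m$, and $a\in[1,3]$. Define

$$\theta_m(t)=\max\Big\{0,\ \max_{0\le i\le m}w_i(|t-a_i|-w_i)\Big\},\qquad\theta=\sup_m\theta_m.$$

The function $\theta$ is convex, nonnegative and 1-Lipschitz, and $a$ is its only zero. Moreover,

$$|t-a_m|\ge2w_m\quad\Longrightarrow\quad\theta(t)=\theta_m(t)\ge w_m^2. \tag{4.1}$$

Indeed, for such $t$ the term with index $m$ is at least $w_m|t-a_m|/2$, while every later term is at most $\frac3{16}w_m|t-a_m|$.

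Let $\pi$ be a linear functional of norm one on $\mathcal V$. A *probe* consists of a point $z$ and a finite convex function $G$. Its answer is the proximal point of $z$ and the envelope value at $z$ for the function $\max\{G,\theta\circ\pi\}$.

**Lemma 4.1.** *For $m\ge0$, $N\ge1$ and $\alpha\in(0,1)$, there is $\beta=\beta(m,N,\alpha)\in(0,1]$ with the following property. Suppose that a randomized procedure is given $\xi_1,\dots,\xi_m$ and makes at most $N$ adaptive probes. Then, with probability at least $1-\alpha$, all the returned points $y$ satisfy $\theta(\pi(y))\ge\beta$.*

*Proof.* We reveal signs only when they are needed. Suppose that $i$ signs are known when the probe $(z,G)$ is processed. Let $y_i$ be the proximal point of $z$ for $H_i=\max\{G,\theta_i\circ\pi\}$.

Call the probe *settled* if $|\pi(y_i)-a_i|\ge2w_i$. In that case (4.1) and (P) show that the answer for $H_i$ is the true answer, and that $\theta(\pi(y_i))\ge w_i^2$. Otherwise we reveal $\xi_{i+1}$ and repeat.

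The two possible values of $a_{i+1}$ are $w_i$ apart. With conditional probability at least $1/2$, therefore,

$$\tau:=|\pi(y_i)-a_{i+1}|\ge w_i/2=4w_{i+1}.$$

Add the strong convexity inequalities of the two proximal problems and use $H_{i+1}\ge H_i\ge0$. On the above event this gives

$$\|y_{i+1}-y_i\|^2\le H_{i+1}(y_i)-H_i(y_i)\le w_{i+1}\tau\le\tau^2/4.$$

Hence $|\pi(y_{i+1})-a_{i+1}|\ge\tau/2\ge2w_{i+1}$, and the probe is settled.

The expected number of signs revealed during $N$ probes is thus at most $2N$. By Markov's inequality, we may take $\beta=w_{m+\lceil2N/\alpha\rceil}^2$. □

### 4.2. Hiding a unique solution

We use two settings. Each consists of a space $\mathcal V$, a functional $\pi$, a parameter set $\Gamma$ of dimension $d$, a map $Z$ and a constant $b$.

* **Vector setting.** Here $\mathcal V=\mathbb R^s\times\mathbb R$ and $\pi$ is the last coordinate. We take $\Gamma=[1,3]^s$, $d=s$, $Z(t,\gamma)=(\gamma,t)$ and $b=1$.
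* **Matrix setting.** Here $\mathcal V=\mathbb R^{p\times q}$, $W=[I_p\ \ 0]$ and $\pi(z)=\langle W,z\rangle/\sqrt p$. We take $\Gamma=\Gamma_r$, $d=r(p-r)$, $Z(t,\gamma)=(t\sqrt p/r)\gamma W$ and $b=3\sqrt p$.

In both settings, $Z$ is affine in $t$ and $\pi(Z(t,\gamma))=t$. For $t\in[1,3]$, the map $Z(t,\cdot)$ is $b$-Lipschitz.

A volume comparison gives $c_\Gamma>0$ with the following property. For $0<\rho\le\rho'\le1$, each ball of radius $\rho'/8$ in $\Gamma$ contains at least $c_\Gamma(\rho'/\rho)^d$ points at mutual distances at least $3\rho$.

Let $D=\dim\mathcal V$, $\rho_0=1$ and $k_0=0$. For $j\ge1$, we choose an integer $m_j$ and put

$$\rho_j=30w_{m_j},\qquad N_j=\lceil c_\Gamma(\rho_{j-1}/\rho_j)^d\rceil,\qquad k_j=\Big\lfloor\frac{8^{-j}N_j}{D+2}\Big\rfloor.$$

We take $m_j$ so large that

$$\rho_j\le\rho_{j-1}/8,\qquad k_j>k_{j-1},\qquad\rho_j\ge j\,\omega(k_j)\,k_j^{-1/d}. \tag{4.2}$$

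Every sufficiently large $m_j$ works, because $k_j\to\infty$ and $k_j^{-1/d}/\rho_j$ stays bounded as $m_j\to\infty$.

Fix $\gamma_0\in\Gamma$. Given $\gamma_{j-1}$, fix $N_j$ *candidates* in $\Gamma$ within distance $\rho_{j-1}/8$ of it, at mutual distances at least $3\rho_j$. Choose $\gamma_j$ uniformly among them, independently of the signs and of the earlier choices. The limit $\gamma^*$ satisfies $\|\gamma^*-\gamma_j\|\le\rho_j/4$. Put $z^*=Z(a,\gamma^*)$.

For weights $1=\eta_0\ge\eta_1\ge\dots>0$, define the convex functions

$$J_i(z)=\eta_i\big(\|z-Z(\pi(z),\gamma_i)\|-b\rho_i\big),$$

$$K_j=\max\{\theta\circ\pi,\,J_0,\dots,J_{j-1}\},\qquad K=\sup_jK_j.$$

The function $K$ is nonnegative and $C$-Lipschitz, and $K(z^*)=0$. If $K(z)=0$, then $\pi(z)=a$ and $z=\lim Z(a,\gamma_i)$. Thus $z^*$ is the only zero of $K$.

From $\theta(t)\ge|t-2|-1$ and the form of $J_0$, we obtain a constant $C_0$ such that

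$$\|z\|+\max_{\gamma\in\Gamma}\|z-Z(\pi(z),\gamma)\|\le C_0(1+K_1(z)). \tag{4.3}$$

We now set $\beta_j=\beta(m_j,2k_j,8^{-j})$ and $\eta_j=\min\{\eta_{j-1},\beta_j/(2C_0)\}$. Then

$$\theta(\pi(z))\ge\beta_j\quad\Longrightarrow\quad K(z)=K_j(z). \tag{4.4}$$

Indeed, for such $z$ and $i\ge j$, we have $J_i(z)\le\beta_j(1+K_1(z))/2\le K_1(z)$.

The terms $J_i$ make the solution unique. By Lemma 4.1 and (4.4), those with $i\ge j$ are unlikely to affect the first $k_j$ answers.

### 4.3. The nonconvex ℓ₁ problem

*Proof of Theorem 4.1.* We use the vector setting and write $y=(u,v)\in\mathbb R^s\times\mathbb R$.

*Step 1: a convex function.* Put $E=\widehat K+\widehat{\theta\circ\pi}$. It is convex and nonnegative, its gradient is 2-Lipschitz, and its only zero is $z^*=(\gamma^*,a)$. Let $\delta_j=w_{m_j}$ and $\tau_j=a_{m_j}-4\delta_j$. Then $0<\tau_{j+1}-\tau_j<5\delta_j$ and $\tau_j\to a$. We claim that

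$$\partial_tE(u,t)\le0\quad(t\le a),\qquad\partial_tE(u,t)\le-\delta_j/5\quad(t\le\tau_j). \tag{4.5}$$

The functions $J_i$ depend only on $u$. For fixed $u$, both envelopes are therefore convex in $t$ and minimized at $t=a$. This proves the first inequality.

The second envelope equals $\widehat\theta(t)$, and (4.1) gives $\widehat\theta(\tau_j)\ge\delta_j^2$. Since $\widehat\theta(a)=0$ and $a-\tau_j\le5\delta_j$, convexity proves the second inequality.

*Step 2: a change of variables.* We move the zero of $E$ to the hyperplane $v=0$. Fix a smooth function $\chi:\mathcal V\to[0,1]$ with $\|\nabla\chi\|\le3$ that equals $1$ for $\|y\|\le1/2$ and $0$ for $\|y\|\ge1$. Define

$$\sigma(y)=\tau_1+\sum_{i\ge1}(\tau_{i+1}-\tau_i)\,\chi\Big(\frac{y-(\gamma_i,0)}{\rho_i}\Big),$$

$$\Phi(y)=(u,\,v+\sigma(y)),\qquad F=E\circ\Phi.$$

Let $B_j$ be the closed ball with center $(\gamma_j,0)$ and radius $\rho_j$. The $j$-th bump equals $1$ on a neighborhood of $B_{j+1}$. Hence, near any point other than $y^*=(\gamma^*,0)$, at most one bump is nonconstant.

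It follows that $\sigma$ is $\frac12$-Lipschitz and is smooth away from $y^*$. Also $0\le\sigma\le a$, $\sigma(y^*)=a$, and $\sigma\le\tau_j$ outside $B_j$. In particular, $\Phi$ is injective and $\Phi(y^*)=z^*$.

Where the $j$-th bump is nonconstant, we have

$$\|\nabla^2\sigma(y)\|\le C/\rho_j,\qquad\|\nabla E(\Phi(y))\|\le3\|y-y^*\|\le6\rho_j.$$

By the chain rule, $\nabla F$ is locally $C$-Lipschitz away from $y^*$. Since $0\le F(y)\le C\|y-y^*\|^2$ and $\|\nabla F(y)\|\le C\|y-y^*\|$, the gradient exists at $y^*$, vanishes there, and is $C$-Lipschitz everywhere. From (4.3) and the properties of envelopes, we also get

$$F\ge0,\qquad\|\nabla F\|\le C,\qquad F(0)\le C,\qquad\|y\|\le C(1+F(y)). \tag{4.6}$$

*Step 3: the instance.* Put

$$f(x)=\kappa F(y)-\mu\sum_{i=1}^{s+1}x_i,\qquad y=(x_1,\dots,x_{s+1})/\lambda. \tag{4.7}$$

Then $\phi(x)\ge\kappa F(y)+\mu\sum_{i>s+1}|x_i|$ and $\phi(0)=\kappa F(0)$. By (4.6), we can choose first $\lambda>0$ and then $\kappa>0$ so small that Assumption 2.1 holds and $(\kappa/\lambda)\|\nabla F\|<\mu$. These choices do not depend on the $m_j$ or on the random data.

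A point $x$ is now stationary exactly when $x_i=0$ for $i>s+1$ and

$$y\ge0,\qquad\nabla F(y)\ge0,\qquad\langle y,\nabla F(y)\rangle=0.$$

The point $y^*$ satisfies these conditions. Suppose that another point $y$ does, and let $z=\Phi(y)$. We have $\partial_vF(y)=(1+\partial_v\sigma(y))\,\partial_tE(z)$, where the first factor is at least $1/2$.

If $v>0$, then $\partial_tE(z)=0$. If $v=0$, the same conclusion follows from $\sigma\le a$ and (4.5). Hence $\nabla_uF(y)=\nabla_uE(z)$, and

$$\langle\nabla E(z),z^*-z\rangle=\langle\nabla_uF(y),\gamma^*-u\rangle\ge0.$$

By convexity, $z=z^*$, which contradicts the injectivity of $\Phi$. So the stationary point is unique, and its support is $\{1,\dots,s\}$.

*Step 4: the first $k_j$ calls.* Define $f_j$ in the same way as $f$, with $K_j$ in place of $K$ and with only the bumps $i<j$ in $\sigma$. Run the method on $f_j$ for $k_j$ calls.

Condition on $\gamma_0,\dots,\gamma_{j-1}$. The truncated change of variables is determined by $\xi_1,\dots,\xi_{m_j}$, so each call can be answered with two probes. By Lemma 4.1, except with probability $8^{-j}$, all the proximal points satisfy the hypothesis of (4.4).

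This run is conditionally independent of $\gamma_j$. The balls of radius $\rho_j$ around the candidates are disjoint. Hence the probability that $B_j$ contains the $y$-coordinates of a query or of $x^{k_j}$ is at most $(k_j+1)/N_j\le8^{-j}$.

Suppose that neither exceptional event occurs. Then the two changes of variables agree near each query. By (4.4) and (P), $f$ and $f_j$ give the same answers to these queries. By induction on the calls, the runs on $f$ and $f_j$ with the same seed coincide through call $k_j$.

If moreover $x^{k_j}_{s+1}=0$, then the last coordinate of $\Phi$ at the reported point is at most $\tau_j$. By (4.5), $\partial_vF\le-\delta_j/10$ there. Consequently

$$\|\psi(x^{k_j})\|\ge\psi_{s+1}(x^{k_j})=\frac{\kappa}{\lambda L}\,|\partial_vF|\ge c\rho_j. \tag{4.8}$$

The exceptional probabilities are summable. By the Borel–Cantelli lemma and (4.2), the stated alternative almost surely holds at $k=k_j$ for all large $j$. Here the probability is over the instance and the seed. Fubini's theorem gives a fixed instance for which it holds for almost every seed. □

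### 4.4. The convex nuclear norm problem

*Proof of Theorem 4.2.* We use the matrix setting, with $\omega^{1/4}$ in place of $\omega$ in (4.2).

*Step 1: the instance.* For $i\ge1$ and $P\in\Gamma_r$, put

$$\epsilon_i=\frac{\rho_i^2}{4\sqrt p},\qquad\ell_{i,P}(z)=\epsilon_i-\langle(I-P)W,z\rangle.$$

Call $\ell_{i,P}$ *retained* if $\|P-\gamma_i\|\ge\rho_i$. Let $H$ be the supremum of $K$ and all retained functions. If $\ell_{i,P}$ is retained, then $\|P-\gamma^*\|\ge3\rho_i/4$, and (2.3) gives

$$\langle(I-P)W,z^*\rangle=\frac{a\sqrt p}{2r}\|P-\gamma^*\|^2\ge\epsilon_i.$$

Thus $H$ is convex, nonnegative and $C$-Lipschitz, and its only zero is $z^*$. Its envelope satisfies (4.6). Define

$$f(X)=\kappa\widehat H(X/\lambda)-\mu\langle W,X\rangle.$$

We have $\|X\|_*\ge\langle W,X\rangle$, with equality when $X=AW$ and $A\succeq0$. Hence $\phi(X)\ge\kappa\widehat H(X/\lambda)$ and $\phi^*=0$. The only minimizer is $\lambda z^*$, which has rank $r$. As before, suitable constants $\lambda$ and $\kappa$ ensure Assumption 2.1.

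*Step 2: a comparison function.* Let $H'_j$ be the maximum of $K_j$ and the retained functions with $i<j$. Put

$$H_j=\max\Big\{H'_j,\ \max_{P\in\Gamma_r}\ell_{j,P}\Big\}.$$

Let $f_j$ be the instance built from $H_j$, and run the method on it for $k_j$ calls. Given $\gamma_0,\dots,\gamma_{j-1}$, this run is independent of $\gamma_j$, and each call is one probe. Except with probability $8^{-j}$, all the proximal points satisfy the hypothesis of (4.4).

For a candidate $Q$, let $H_j^Q$ be obtained from $H_j$ by deleting the functions $\ell_{j,P}$ with $\|P-Q\|<\rho_j$. We say that a query $z=X/\lambda$ *exposes* $Q$ if the envelopes of $H_j^Q$ and $H_j$ have different values at $z$.

A query exposes at most $D+1$ candidates. To see this, let $y$ be its proximal point for $H_j$, so that $z-y\in\partial H_j(y)$. Apply the subdifferential rule for a maximum and Carathéodory's theorem. They express $z-y$ as a convex combination of the gradients of at most $D+1$ functions $\ell_{j,P}$ active at $y$ and, if $H'_j$ is active at $y$, a subgradient of $H'_j$. A deletion that spares these functions changes neither the proximal point nor the envelope value. Each of the corresponding $P$ is within distance $\rho_j$ of at most one candidate, which proves the claim.

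If $X^{k_j}$ has rank $r$, let $\bar P$ be the projector onto its column space. We also count as exposed the candidate within distance $\rho_j$ of $\bar P$, if there is one. The probability that $\gamma_j$ is exposed is then at most

$$\big((D+1)k_j+1\big)/N_j\le8^{-j}.$$

*Step 3: the first $k_j$ calls.* Suppose that neither exceptional event occurs. Consider a query $z$, with proximal point $y$ for $H_j$. We have $H_j^{\gamma_j}\le H_j$, and their envelopes agree at $z$. Hence $y$ is also the proximal point for $H_j^{\gamma_j}$, and $H_j^{\gamma_j}(y)=H_j(y)$.

On the other hand, (4.4) and the inequalities $\ell_{i,P}\le\ell_{j,P}$ for $i\ge j$ give $H(y)\le H_j(y)$. Since $H_j^{\gamma_j}\le H$ everywhere, (P) shows that $f$ and $f_j$ give the same answer. The two runs therefore coincide through call $k_j$.

If $\operatorname{rank}X^{k_j}=r$, then $\ell_{j,\bar P}$ is retained. It equals $\epsilon_j$ at $X^{k_j}/\lambda$ and is $\sqrt p$-Lipschitz. Thus $H\ge\epsilon_j/2$ within distance $\epsilon_j/(2\sqrt p)$ of this point, and

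$$\phi(X^{k_j})-\phi^*\ge\kappa\min\Big\{\frac{\epsilon_j}2,\ \frac{\epsilon_j^2}{8p}\Big\}\ge c\rho_j^4. \tag{4.9}$$

We conclude as before from (4.2), the Borel–Cantelli lemma and Fubini's theorem. □

### 4.5. Estimating the active set

An identification function returns an index set, and the iterate need not have that zero pattern. Theorems 4.1 and 4.2 do not apply directly to such estimates. The first stage of the construction, however, bounds the work needed to make them reliable.

**Corollary 4.1.** *Let $\delta>0$ be sufficiently small. Consider randomized first-order methods that use at most $k$ calls and are correct with probability at least $2/3$ on every instance that satisfies Assumption 2.1 and belongs to one of the two stated cases.*

*(i) Let $1\le s<n$. In the first case, (1.1) has a unique stationary point, with support $\{1,\dots,s\}$. In the second case, $\|\psi(x)\|\ge\delta$ whenever $x_{s+1}=0$. Distinguishing the cases requires $k\ge c\,\delta^{-s}$.*

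*(ii) Let $1\le r<p$ and let $f$ be convex. In the first case, (1.2) has a unique minimizer, of rank $r$. In the second case, $\phi(X)\ge\phi^*+\delta$ whenever $\operatorname{rank}X\le r$. Distinguishing the cases requires $k\ge c\,\delta^{-r(p-r)/4}$.*

*Proof.* In each setting, $f$ belongs to the first case. The comparison function $f_1$ satisfies Assumption 2.1 by the same estimates as $f$.

In the vector setting, the change of variables for $f_1$ is the translation by $\tau_1$ in the last coordinate, and (4.5) also holds with $K_1$ in place of $K$. Hence (4.8), with $j=1$, holds for $f_1$ on the whole hyperplane $x_{s+1}=0$.

In the matrix setting, put

$$z=(1-\zeta)Z(a,\gamma_0)+\zeta aW/\sqrt p,\qquad\zeta=\rho_1^2/4.$$

Then $\pi(z)=a$ and $J_0(z)\le0$. For every $P$, we have $\langle(I-P)W,z\rangle\ge\zeta/\sqrt p=\epsilon_1$. Thus $H_1(z)=0$. Since $z=AW$ with $A\succeq0$, the optimal value for $f_1$ is zero. All the functions $\ell_{1,P}$ occur in $H_1$, so (4.9), with $j=1$, holds for $f_1$ at every matrix of rank at most $r$.

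Take the largest $m_1$ for which the bound $c\rho_1$, respectively $c\rho_1^4$, is at least $\delta$. Then $f_1$ belongs to the second case. The first $k_1$ answers for $f$ and $f_1$ agree with probability at least $3/4$. If $k\le k_1$, the probabilities of declaring the first case on $f$ and on $f_1$ therefore differ by at most $1/4$, whereas correctness requires a difference of at least $1/3$. Hence $k>k_1\ge c\rho_1^{-d}$, which gives both bounds. □

If $f$ is known to be convex, the problem in (i) takes only $O(1+R/\delta)$ calls, in any dimension. Indeed, a proximal gradient step decreases $\phi$ by at least $L\|\psi\|^2/2$. The second case thus implies $v([n]\setminus\{s+1\})\ge\phi^*+L\delta^2/2$, and one application of the test in Lemma 2.1 decides the question.

## 5. Conclusions

We have determined how fast a first-order method can converge if it must identify the zeros of its limit points, assuming only a Lipschitz gradient and a bounded level set with known constants. For convex $\ell_1$ problems, the accelerated rate is retained. For nonconvex $\ell_1$ problems with support size $1\le s<n$, the optimal exponent of the residual is $1/s$. For convex nuclear norm problems with rank $1\le r<p$, the optimal exponent of the objective error is $4/(r(p-r))$.

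The lower bounds concern worst-case functions with Lipschitz gradients, and they make no claim about smaller classes such as quadratic or analytic losses. We do not know whether the logarithm in Theorem 3.3 is necessary, or how far the factor $n$ in the identification time of Theorem 3.1 can be reduced.
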